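# Minimax Optimal Estimation by the $L_0$-Fused Group Lasso in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_0$-fused group lasso ($L_0$-FGL) of Kaufmann and Kateri selects factors and fuses their levels in logistic regression. Their consistency theorem gives one local minimizer with squared error $O_p(p/n)$, provided that $p^4/n\to0$. We replace it by a finite-sample oracle inequality that allows $p\gg n$. It holds for every global minimizer and for every point that is stable under updates of a single factor. For $J$ weakly dependent factors with $L$ levels, $s$ of them active and with total fusion complexity $k$, the resulting rate is $\{s\log(eJ/s)+k\log(esL/k)\}/n$. We prove that this is the minimax rate, and that it is attained as soon as it is below a small constant and each level has a logarithmic expected count. A block coordinate descent reaches a stable point in polynomial time. Finally, neither of the two penalty terms attains this rate alone, however it is tuned.

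**Key words:** categorical covariates, group lasso, $L_0$ fusion, oracle inequality, minimax rate, block coordinate descent

## 1. Introduction

A regression model with categorical covariates can be parsimonious in two ways: few factors may matter, and many levels of a relevant factor may share one effect. The group lasso exploits the first structure (Yuan and Lin (2006), Meier et al. (2008)). Penalties on differences of coefficients exploit the second. They were proposed with the $L_1$ norm by Bondell and Reich (2009) and Gertheiss and Tutz (2010), and with the $L_0$ norm (CAS-$L_0$) by Oelker et al. (2015).

Kaufmann and Kateri (2022) added the group lasso penalty to CAS-$L_0$ and obtained $L_0$-FGL; see also Kaufmann (2025). Their main consistency result, Theorem 3.4, states that some local minimizer satisfies $\|\hat\beta-\beta^*\|_2=O_p(\sqrt{p/n})$ if $p^4/n\to0$ and the fusion penalty per pair of levels is of order $p^{-2}$. This is the rate of the unpenalized estimator, so it shows no gain from either penalty. The theorem also excludes $p>n$, and it does not say which of the many local minimizers is the good one.

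Other theory for fusion of levels is largely concerned with recovering well separated clusters (Stokell et al. (2021), Nowakowski et al. (2023)). Without separation, the closest result that we know is due to Behdin et al. (2026). For the global solution of a mixed integer program in the Gaussian linear model, they bound the in-sample prediction error, with no condition on the design. In the notation of the abstract, their bound is at best of order $\min\{k\log(ep),\,sL\log(eJ)\}/n$. They do not study estimation of the effects.

Two further lines of work are relevant. Rates of the form in the abstract are known for linear models with group-wise and element-wise sparse coefficients (Cai et al. (2022), Li et al. (2022)). That structure does not include piecewise constant ordinal effects. For Gaussian denoising on one graph, Fan and Guan (2018) showed that approximate minimizers of an $L_0$ edge-penalized criterion are minimax optimal, and Xu et al. (2020) treated general losses by projected gradient descent. Neither paper involves selection among factors. From Fan and Guan we borrow the use of expansion moves and the view of edge weights as averages over spanning trees. The aim of controlling all suitable local solutions at once goes back to Zhang and Zhang (2012) and Loh and Wainwright (2015).

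In this work we show that $L_0$-FGL attains the minimax rate for nominal and ordinal factors with many levels, and that it does so in polynomial time. The rate is never of larger order than the bound of Behdin et al. (2026), and its numerator can be nearly as small as the square root of theirs. In the setting of Kaufmann and Kateri (2022), the condition $p^4/n\to0$ is reduced to $p^2/n\to0$, and for weakly dependent factors to $p/n\to0$.

Section 2 recalls the method. Section 3 contains the oracle inequality and the minimax theorem, and Section 4 the algorithm. Section 5 compares $L_0$-FGL with its two components. Regularity conditions and proofs are collected in the Appendix.

## 2. The $L_0$-fused group lasso for logistic regression

We observe $n\ge2$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X=(X_1,\dots,X_J)$. Factor $X_j$ has levels $0,\dots,p_j$ with $p_j\ge1$, and $p=\sum_jp_j$. Level $r$ of $X_j$ has probability $\pi_{j,r}\ge\pi_{\min}$ and is observed $n_{j,r}$ times. Put $\beta_{j,0}=0$, $\beta_j=(\beta_{j,r})_{r=0}^{p_j}$ and $\varphi(z)=\log(1+e^z)$. The model is
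$$\mathbb P(Y=1\mid X)=\varphi'(\eta^*),\qquad \eta^*=\eta_{\beta^*},\qquad \eta_\beta=\beta_0+\sum_{j=1}^J\beta_{j,X_j}.$$
The negative log likelihood is $\ell(\beta)=\sum_i\{\varphi(\eta_{\beta,i})-y_i\eta_{\beta,i}\}\ge0$. We regard $v\in\mathbb R^{p_j+1}$ as a function of the level, and write $\|v\|_j^2=\mathbb Ev(X_j)^2$ and $\operatorname{Var}_j(v)=\operatorname{Var}v(X_j)$.

### 2.1 The penalty

Let $U(v)=\{(r,r'):r<r',\ v_r\ne v_{r'}\}$ be the set of unfused pairs. Given matrices $K_j$ and nonnegative fusion weights, define
$$N_j(v)=\lambda_1\|(v_r-v_0)_{r\ge1}\|_{K_j},\qquad W_j(U)=\lambda_0\sum_{(r,r')\in U}w_0^{(j,rr')},$$
where $\|z\|_K^2=z^TKz$. The $L_0$-FGL objective is $M=G+P_0$, with
$$G(\beta)=\ell(\beta)+\sum_jN_j(\beta_j),\qquad P_0(\beta)=\sum_jW_j(U(\beta_j)).$$

Let $\omega^{(j)}_{rr'}=2/(p_j+1)$ for a nominal factor and $\omega^{(j)}_{rr'}=1\{r'=r+1\}$ for an ordinal one. The *fusion complexity* of $v$ is
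$$k_j(v)=\sum_{(r,r')\in U(v)}\omega^{(j)}_{rr'}.$$
For an ordinal factor this is the number of jumps. For a nominal factor it lies between $m$ and $2m$, where $m$ is the number of levels outside a largest cluster. In both cases, changing one entry of $v$ changes $k_j(v)$ by at most 2.

**Remark 2.1** (On the weights). Our main theorem covers the choice $K_j=(w_1^{(j)})^2I$ of Kaufmann and Kateri (2022), including data-dependent weights. For many levels we standardize the blocks, as in Meier et al. (2008). The *standardized weights* with tuning parameters $t_j,u_j\ge0$ are
$$N_j(v)^2=2nt_j\widehat{\operatorname{Var}}_j(v),\qquad \lambda_0w_0^{(j,rr')}=u_j\omega^{(j)}_{rr'},\tag{2.1}$$
where $\widehat{\operatorname{Var}}_j$ is the variance under the frequencies $n_{j,r}/n$.

### 2.2 Measures of accuracy

Prediction is measured by the excess risk $\mathcal E(\beta)=n^{-1}\mathbb E\{\ell(\beta)-\ell(\beta^*)\}$. Estimation of the effects is measured by $D(\hat\beta-\beta^*)$, where
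$$D(\Delta)=\sum_{j=1}^Jd_j(\Delta_j),\qquad d_j(v)=\min_{z\in\mathbb R}\mathbb Eh(v(X_j)-z).$$
Here $h$ is the Huber function, equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise. Always $d_j(v)\le\operatorname{Var}_j(v)$. Equality holds if $d_j(v)\le\pi_{\min}$, because all entries of $v$ are then within distance 1 of the minimizing $z$.

## 3. Theoretical Properties of $L_0$-Fused Group Lasso

We first describe the points to which the theory applies. Call $\beta'$ a *$j$-update* of $\beta$ if the two differ only in the intercept and in block $j$. Put
$$\varepsilon_j(\beta)=\{nJ^2(1+\|\beta_j\|_\infty)^2\}^{-1}.$$

**Definition 3.1.** A point $\beta$ is *stable* if $M(\beta)\le M(0)=n\log2$ and, for every $j$ and every $j$-update $\beta'$,
$$G(\beta)-G(\beta')\le2W_j(U(\beta'_j))-W_j(U(\beta_j))+\varepsilon_j(\beta),\tag{3.1}$$
$$G(\beta)-G(\beta')\le2W_j\big(U(\beta'_j)\setminus U(\beta_j)\big)+\varepsilon_j(\beta).\tag{3.2}$$

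**Remark 3.2** (Existence). Every global minimizer is stable, and so is every blockwise minimizer with $M(\beta)\le M(0)$. If $\lambda_1>0$, all $K_j$ are positive definite and $0<\sum_iy_i<n$, then $M$ is coercive and lower semicontinuous, so a global minimizer exists.

The regularity conditions are stated in Appendix A.1. Condition (Reg1) is the population bound $\mathcal E(\beta)\ge\kappa\min\{D(\beta-\beta^*),\delta^2\}$. Condition (Reg2) is $n\pi_{\min}\gtrsim\log(np)$. Condition (Reg3) says that the group penalty of factor $j$ has strength between $t_j$ and $T_j$, and that its fusion penalty has strength at least $u_j$.

**Theorem 3.3** (Oracle inequality for all stable points). *Assume (Reg1) and (Reg2), and let $B\ge1$. There are $c,C>0$, depending only on $\kappa$ and $B$, with the following property. Fix $t_j,u_j\ge0$, $x\ge1$ and any $\beta^\circ$ with $\max_{j\ge1}\|\beta_j^\circ\|_\infty\le B$. Set*
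$$V=1+\sum_{j=1}^J\varphi\big(2p_je^{-c\delta^2u_j}-ct_j\big),\qquad R=n\mathcal E(\beta^\circ)+\sum_{j\ge1:\,\beta^\circ_j\ne0}T_j+P_0(\beta^\circ)+xV.$$
*There is an event of probability at least $1-1/x-1/n$ on which $n\pi_{j,r}/2\le n_{j,r}\le2n\pi_{j,r}$ for all $j,r$ and the following holds. For every penalty satisfying (Reg3) and $R\le c\delta^2n$, every stable point $\hat\beta$ satisfies*
$$n\mathcal E(\hat\beta)+nD(\hat\beta-\beta^*)+P_0(\hat\beta)\le CR.\tag{3.3}$$
*The same holds for every minimizer of $M$ over a convex set $\mathcal B$ containing $0$ and $\beta^\circ$. In that case (Reg1) is needed only on $\mathcal B$.*

*Proof.* See Appendix A.2.

No sparsity of $\beta^*$ is assumed, and arbitrarily weak penalties are allowed. The term $V$ shows how the penalties cooperate. Fusion reduces the effective dimension of factor $j$ from $p_j$ to $p_je^{-c\delta^2u_j}$, and the group penalty has to dominate only this reduced dimension.

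The next result verifies (Reg1). The weak dependence condition (Reg4) in part (b) covers independent factors, as well as latent class models and bounded-degree Markov random fields with non-degenerate conditional probabilities.

**Proposition 3.4** (Sufficient conditions for (Reg1)). *In each case below, $\kappa$ depends only on the constants in the hypothesis.*

*(a) If the Fisher information of one observation satisfies $I_F(\beta^*)\succeq\kappa_0I$, then (Reg1) holds with $\delta^2=1/(J+1)$. Moreover, $\pi_{j,r}\ge4\kappa_0$ for all $j,r$, and $\|\beta^*\|_2^2\le1/\kappa_0$.*

*(b) If (Reg4) holds, $\mathbb E|\eta^*|\le B$ and $\max_{j\ge1}\|\beta_j^*\|_\infty\le B$, then (Reg1) holds with $\delta=1$.*

*(c) Let $\mathcal B$ be the set of $\beta$ with $|\eta_\beta|\le B$ at all combinations of levels. If $\beta^*\in\mathcal B$ and $\operatorname{Var}\eta_\Delta\ge\kappa_0\sum_j\operatorname{Var}_j(\Delta_j)$ for all $\Delta$, then (Reg1) holds on $\mathcal B$ with $\delta=1$.*

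*Proof.* See Appendix A.3.

Consider first the setting of Kaufmann and Kateri (2022). Take $K_j=(w_1^{(j)})^2I$, and let $a_n^1=\max_j\lambda_1w_1^{(j)}$ and $a_n^0=\max_{j,r,r'}\lambda_0w_0^{(j,rr')}$.

**Corollary 3.5** (The diverging case $p<n$). *Let $a_n^1=O_p(\sqrt n)$ and $a_n^0=O_p(1)$. The following hold uniformly over all stable points, with the constants of Proposition 3.4 independent of $n$.*

*(i) In case (a), if $p^2/n\to0$, then $\|\hat\beta-\beta^*\|_2^2=O_p(p/n)$.*

*(ii) In case (b), if $\pi_{\min}$ is bounded away from zero and $p/n\to0$, then $\sum_{j\ge1}\|\hat\beta_j-\beta_j^*\|_2^2=O_p(p/n)$.*

*Proof.* See Appendix A.4.

**Remark 3.6** (On the assumptions). Part (i) contains Theorem 3.4 of Kaufmann and Kateri (2022), which requires $p^4/n\to0$, $a_n^1\asymp\sqrt{n/p}/J$ and $a_n^0\asymp p^{-2}$. Here we read their positive definiteness assumption as uniform in $n$, as their proof requires and as in Fan and Peng (2004). For the unpenalized estimator, sample sizes linear in $p$ are known to suffice under other design conditions (Chardon et al. (2024)).

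We turn to the high-dimensional case. Let every factor, nominal or ordinal, have $L$ levels. For integers $1\le s\le J$ and $2s\le k\le sL$, and for $B\ge1$, define
$$\Theta(s,k)=\Big\{\beta:\ \#\{j\ge1:\beta_j\ne0\}\le s,\ \sum_jk_j(\beta_j)\le k,\ \max_{j\ge1}\|\beta_j\|_\infty\le B,\ \mathbb E|\eta_\beta|\le B\Big\},$$
$$R^*=s\log(eJ/s)+k\log(esL/k).$$

**Theorem 3.7** (Minimax optimality). *Assume (Reg2) and (Reg4).*

*(i) Use the weights (2.1) with*
$$t_j=A\{k/s+\log(eJ/s)\},\qquad u_j=A\log(esL/k),$$
*where $A\ge A_0(\rho,B)$. There are $c,C>0$, depending only on $\rho,B,A$, such that the following holds. If $\beta^*\in\Theta(s,k)$, $x\ge1$ and $R^*+xs\le cn$, then with probability at least $1-1/x-1/n$ all stable points satisfy*
$$\mathcal E(\hat\beta)+D(\hat\beta-\beta^*)\le C(R^*+xs)/n.$$

*(ii) If the factors are independent and uniform, then for a universal $c'>0$ and every estimator $\tilde\beta$,*
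$$\sup_{\beta^*\in\Theta(s,k)}\mathbb P\Big(\min\{\mathcal E(\tilde\beta),D(\tilde\beta-\beta^*)\}\ge c'\min\{R^*/n,1\}\Big)\ge\tfrac14 .$$

*Proof.* See Appendix A.5.

Thus, in the design of part (ii), $L_0$-FGL is consistent over $\Theta(s,k)$ whenever any estimator is. The proof of part (i) also applies to the constrained minimizer in case (c) of Proposition 3.4, without (Reg4).

**Remark 3.8** (On tuning and selection). The choice $t_j=A\log(eJ)$, $u_j=A\log(p_j+1)$ requires neither $s$ nor $k$ and allows unequal numbers of levels. For $\delta=1$ and $cA\ge1$ it gives $V\le1+e$, so Theorem 3.3 yields the rate
$$\Big\{s\log(eJ)+\sum_jk_j(\beta_j^*)\log(p_j+1)\Big\}\Big/n.$$
This is minimax if $s\le J^{1-\epsilon}$ and $k/s\le L^{1-\epsilon}$ for a fixed $\epsilon>0$. Further, (3.3) shows that every factor with $d_j(\beta_j^*)>CR/n$ is selected. This extends the screening property in Theorem 3.9 of Kaufmann and Kateri (2022) to $p\gg n$.

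## 4. Computational Approach

Definition 3.1 leaves room for approximate block minimization. Let $\widetilde W$ be either $W_j$ or $W_j(\,\cdot\setminus U(\beta_j))$. An *approximate block step* at $\beta$ returns a $j$-update $\beta^+$ such that, for all $j$-updates $\beta'$,
$$G(\beta^+)+\widetilde W(U(\beta_j^+))\le G(\beta')+2\widetilde W(U(\beta_j'))+\varepsilon_j(\beta)/2.\tag{4.1}$$
Appendix B implements this step by minimum cuts.

**Algorithm 4.1** (Block coordinate descent for $L_0$-FGL).

1. Set $\beta=0$.
2. For $j=1,\dots,J$ and for each of the two choices of $\widetilde W$, compute $\beta^+$ satisfying (4.1). Replace $\beta$ by $\beta^+$ if $M(\beta^+)\le M(\beta)-\varepsilon_j(\beta)/2$.
3. Repeat step 2 until a full cycle leaves $\beta$ unchanged, and return $\beta$.

**Theorem 4.2** (Polynomial running time). *Use the weights (2.1) with all $t_j\ge1$. If every level is observed and $0<\sum_iy_i<n$, then Algorithm 4.1 returns a stable point. The number of arithmetic operations and elementary function evaluations is polynomial in $n$, $p$ and $\max_jt_j$.*

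*Proof.* See Appendix B.

In particular, the output attains the rate of Theorem 3.7. No initial estimator is needed.

## 5. Comparison with Group Lasso and CAS-$L_0$

Kaufmann and Kateri (2022) motivated the combination of two penalties by simulations. The next result proves that both are needed.

**Theorem 5.1** (Neither penalty suffices alone). *Let $m$ be a sufficiently large integer, $L=m^2$ and $J=\lceil e^{36m}\rceil$. Let the factors be independent and uniform, and use (2.1) with $t_j\equiv t$ and $u_j\equiv u$. For all sufficiently large $n$ there is $\beta^*\in\Theta(1,2m)$ such that the following holds with probability at least $3/4$. For all $(t,u)$ with $t=0$ or $u=0$, every global minimizer satisfies*
$$\mathcal E(\hat\beta)\ge m^2/(100n).$$

*Proof.* See Appendix A.6.

Since the bound holds for all tuning values simultaneously, it covers cross-validation. On the same class, Theorem 3.7 gives $L_0$-FGL an excess risk of order $m\log m/n$. Each component therefore loses a factor of order at least $\sqrt L/\log L$.

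## 6. Conclusion

With standardized weights, $L_0$-FGL is minimax rate optimal for logistic regression with many factors and many levels. The guarantee holds at every stable point, such a point can be computed in polynomial time, and the guarantee fails if either penalty is removed.

The results have some limits. The exact logarithms in Theorem 3.7 use tuning that depends on $s$ and $k$, except in the range given in Remark 3.8. The running time is a polynomial of high degree, and we have not studied the algorithm numerically. Exact recovery of the clusters needs separation conditions and is not claimed here.

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.
- Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.
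- Bondell, H. and Reich, B. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* 65.
- Boykov, Y., Veksler, O. and Zabih, R. (2001). Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* 23.
- Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68.
- Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* 32.
- Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* 46.
- Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. *Ann. Appl. Stat.* 4.
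- Kaufmann, L. (2025). *High-Dimensional Logistic Regression with Fusion-Type Penalties.* Dissertation, RWTH Aachen University.
- Kaufmann, L. and Kateri, M. (2022). Simultaneous factors selection and fusion of their levels in penalized logistic regression. arXiv:2212.10073. Theorem numbers refer to the version of December 2022.
- Li, Z., Zhang, Y. and Yin, J. (2022). Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls. arXiv:2207.11888.
- Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity. *J. Mach. Learn. Res.* 16.
- Meier, L., van de Geer, S. and Bühlmann, P. (2008). The group lasso for logistic regression. *J. R. Stat. Soc. B* 70.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.
- Nowakowski, S., Pokarowski, P., Rejchel, W. and Sołtys, A. (2023). Improving group lasso for high-dimensional categorical data. *ICCS 2023*.
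- Oelker, M.-R., Pößnecker, W. and Tutz, G. (2015). Selection and fusion of categorical predictors with $L_0$-type penalties. *Stat. Model.* 15.
- Stokell, B., Shah, R. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B* 83.
- van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.
- Xu, S., Fan, Z. and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662.
- Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.
- Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27.

# Appendices

## A. Proofs

### A.1 Regularity conditions

**(Reg1)** For some $\kappa,\delta\in(0,1]$, we have $\mathbb E\varphi''(\eta^*)\ge\kappa$ and $\mathcal E(\beta)\ge\kappa\min\{D(\beta-\beta^*),\delta^2\}$ for all $\beta$.

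**(Reg2)** $n\pi_{\min}\ge C_0\log(np)$, where $C_0\ge3$ is a sufficiently large constant depending only on $\kappa$.

**(Reg3)** Each $N_j(v)^2$ is a nonnegative combination of the squares $(v_r-v_{r'})^2$, and
$$nt_j\operatorname{Var}_j(v)\le N_j(v)^2\le nT_j\operatorname{Var}_j(v)\ \text{ for all }v,\qquad \lambda_0w_0^{(j,rr')}\ge u_j\omega^{(j)}_{rr'}.$$
The weights and the $T_j$ may depend on the data.

**(Reg4)** For some $\rho>0$ there is a random set $S\subseteq\{1,\dots,J\}$, possibly on an enlarged probability space, with $\mathbb P(j\in S)\ge\rho$ for all $j$ and the following property. Given $S$ and $(X_j)_{j\notin S}$, the factors $X_j$, $j\in S$, are independent with laws $(\pi_{j,r})_r$.

**Remark A.1.** On the event of Theorem 3.3, the weights (2.1) satisfy (Reg3) with $T_j=4t_j$.

Condition (Reg4) holds if the factors are independent given a latent variable and all conditional level probabilities are at least $\rho\pi_{j,r}$. Indeed, each conditional law is then a mixture that gives weight $\rho$ to the marginal law, and $S$ is the set of factors drawn from that component. Now consider a Markov random field of maximal degree $d$ whose full conditional probabilities are at least $\rho_0\pi_{j,r}$. Applying the same argument to a random class of a proper $(d+1)$-colouring gives (Reg4) with $\rho=\rho_0/(d+1)$.

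We use throughout that $h$ is even and convex, that $h(y+z)\le2h(y)+2h(z)$, and that
$$\tfrac14\varphi''(y)h(z)\le\varphi(y+z)-\varphi(y)-\varphi'(y)z\le\min\{z^2/8,h(z)\}.\tag{A.1}$$
The upper bound follows from $\varphi''\le1/4$ and $0\le\varphi'\le1$. For the lower bound, integrate $\varphi''(y+z)\ge\varphi''(y)e^{-|z|}$ twice, as in Bach (2010), and use $e^{-|z|}+|z|-1\ge h(z)/4$. In particular,
$$\mathcal E(\beta^*+\Delta)\ge\tfrac14\mathbb E\{\varphi''(\eta^*)h(\eta_\Delta)\}.\tag{A.2}$$
By convexity, $\mathcal E$ is nondecreasing along rays from $\beta^*$.

### A.2 Proof of Theorem 3.3

In this subsection $C$ denotes constants depending only on $\kappa$ and $B$. Let $w=\varphi''(\eta^*)/\mathbb E\varphi''(\eta^*)$, so that $w\le1/(4\kappa)$. For a parameter $\Delta$ put
$$\bar\Delta_0=\mathbb E(w\eta_\Delta),\qquad\mu_j=\mathbb E\{w\Delta_j(X_j)\},\qquad\bar\Delta_j=\Delta_j-\mu_j\quad(j\ge1).$$
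Treat the intercept as a factor $X_0$ with one level and $p_0=t_0=u_0=0$. Then $\eta_\Delta=\sum_{j=0}^J\bar\Delta_j(X_j)$. Define
$$H(\Delta)=\sum_{j=0}^J\mathbb Eh(\bar\Delta_j(X_j)).$$

For any $z$, Jensen's inequality gives $h(\mu_j-z)\le\mathbb Eh(\Delta_j(X_j)-z)/(4\kappa)$, and the same holds with the square in place of $h$. Hence, for $j\ge1$,
$$\mathbb Eh(\bar\Delta_j(X_j))\le(3/\kappa)d_j(\Delta_j),\qquad\|\bar\Delta_j\|_j^2\le(3/\kappa)\operatorname{Var}_j(\Delta_j).\tag{A.3}$$
Jensen's inequality and (A.2) also give $h(\bar\Delta_0)\le4\mathcal E(\beta^*+\Delta)/\kappa$. With (Reg1) we obtain $\min\{H(\beta-\beta^*),\delta^2\}\le7\mathcal E(\beta)/\kappa^2$. Since $H(\beta-\beta^\circ)\le2H(\beta-\beta^*)+2H(\beta^\circ-\beta^*)$, the constant $a=\kappa^2/56$ satisfies
$$4a\min\{H(\beta-\beta^\circ),\delta^2\}\le\mathcal E(\beta)+\mathcal E(\beta^\circ).\tag{A.4}$$

For $\gamma\in(0,1/2]$, define
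$$\Lambda_j(\Delta)=\sqrt{\kappa nt_j/3}\,\big\||\bar\Delta_j|\wedge1\big\|_j,\qquad\Psi(\Delta)=anH(\Delta)+\sum_{j\ge1}\{\Lambda_j(\Delta)+\gamma u_jk_j(\Delta_j)\},$$
$$Z=\sup_{H(\Delta)\le1}\big\{n\mathcal E(\beta^\circ+\Delta)-n\mathcal E(\beta^\circ)-\ell(\beta^\circ+\Delta)+\ell(\beta^\circ)-\Psi(\Delta)\big\}\ge0.$$

**Lemma A.2.** *With $C$ independent of $\gamma$,*
$$\mathbb EZ\le C\Big\{1+\sum_{j\ge1}\varphi\big(2p_je^{-a\gamma u_j/8}-\kappa t_j/96\big)\Big\}.$$

*Proof.* Let $\sigma_i$ be independent random signs. We use the contraction inequality with an offset (Meir and Zhang (2003)): for 1-Lipschitz functions $\psi_i$ and arbitrary functions $f_i,q$,
$$\mathbb E\sup_\theta\Big\{\sum_i\sigma_i\psi_i(f_i(\theta))+q(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{\sum_i\sigma_if_i(\theta)+q(\theta)\Big\}.$$
The logistic loss is 1-Lipschitz in the linear predictor, and $\Psi$ is deterministic. Symmetrization and contraction therefore give
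$$\mathbb EZ\le\mathbb E\sup_{H(\Delta)\le1}\Big\{2\sum_i\sigma_i\eta_{\Delta,i}-\Psi(\Delta)\Big\}\le\sum_{j=0}^J\mathbb EZ_j.$$
Here $\zeta_{j,r}=\sum_i\sigma_i1\{X_{ij}=r\}$ and
$$Z_j=\sup_{v:\,\mathbb Eh(v(X_j))\le1}\Big\{2\langle\zeta_j,v\rangle-an\mathbb Eh(v(X_j))-\sqrt{\kappa nt_j/3}\,\big\||v|\wedge1\big\|_j-\gamma u_jk_j(v)\Big\}.$$
Each $\mathbb EZ_j$ involves one factor only, so the dependence among factors plays no role.

Let $\Omega_j$ be the event that $n_{j,r}\le2n\pi_{j,r}$ and $|\zeta_{j,r}|\le an\pi_{j,r}$ for all $r$. By Bernstein's inequality, $\mathbb P(\Omega_j^c)\le3(p_j+1)e^{-a^2n\pi_{\min}/3}$. Every admissible $v$ has $\|v\|_\infty\le1/\pi_{\min}\le n$, so $Z_j\le2n^2$. By (Reg2), $\sum_j\mathbb E(Z_j1_{\Omega_j^c})\le1$.

Let $\tilde v$ be $v$ clipped to $[-1,1]$. Then $h(v_r)=\tilde v_r^2+2|v_r-\tilde v_r|$ and $k_j(\tilde v)\le k_j(v)$. On $\Omega_j$, replacing $v$ by $\tilde v$ thus does not decrease the expression in braces. Hence, on $\Omega_j$,
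$$Z_j\le\sup_v\Big\{2\langle\zeta_j,v\rangle-an\|v\|_j^2-\sqrt{\kappa nt_j/3}\,\|v\|_j-\gamma u_jk_j(v)\Big\}.\tag{A.5}$$

Suppose that the factor is ordinal. A set $F$ of jump positions divides the levels into $|F|+1$ intervals $I$. Put
$$\chi_F^2=\sum_I\frac{(\sum_{r\in I}\zeta_{j,r})^2}{\sum_{r\in I}n_{j,r}},\qquad 0/0=0.$$
If $v$ has jump set $F$, then $\langle\zeta_j,v\rangle\le\chi_F\sqrt{2n}\|v\|_j$ on $\Omega_j$. Maximize over $\|v\|_j$ and use $(y-z)_+^2\le(y^2-z^2)_+$ for $y,z\ge0$. The right side of (A.5) is then at most
$$\frac8a\max_F(Y_F)_+,\qquad Y_F=\frac{\chi_F^2}4-\frac{\kappa t_j}{96}-\frac{a\gamma u_j|F|}8.$$
Given the covariates, $\chi_F^2$ is a sum of $|F|+1$ squares of independent 1-sub-Gaussian variables, so $\mathbb Ee^{\chi_F^2/4}\le2^{(|F|+1)/2}$. We sum over models in the manner of Barron et al. (1999). By Jensen's inequality,
$$\mathbb E\max_F(Y_F)_+\le\log\Big(1+\sqrt2e^{-\kappa t_j/96}\big(1+\sqrt2e^{-a\gamma u_j/8}\big)^{p_j}\Big)\le2\varphi\big(2p_je^{-a\gamma u_j/8}-\kappa t_j/96\big).$$
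This also covers $j=0$.

For a nominal factor, two given levels are adjacent in a uniformly random ordering with probability $2/(p_j+1)$. Thus $k_j(v)$ is the average of the ordinal complexities over all orderings. The supremum in (A.5) is at most the average of the corresponding ordinal suprema, and the same bound follows. ∎

*Proof of Theorem 3.3.* We shall choose $\gamma$ as a constant multiple of $\delta^2$. By Lemma A.2, Markov's inequality, the Chernoff bounds and (Reg2), with probability at least $1-1/x-1/n$,
$$Z\le CxV\quad\text{and}\quad n\pi_{j,r}/2\le n_{j,r}\le2n\pi_{j,r}\ \text{ for all }j,r,$$
provided that $c$ is small enough. The rest of the proof is deterministic on this event.

Let $\hat\beta$ be stable and $\Delta=\hat\beta-\beta^\circ$. We localize by rescaling, as in van de Geer (2008): let $\tau$ be the largest number in $(0,1]$ with $H(\tau\Delta)\le\delta^2$. Abbreviate
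$$H=H(\tau\Delta),\quad H_j=\mathbb Eh(\tau\bar\Delta_j(X_j)),\quad\Lambda_j=\Lambda_j(\tau\Delta),\quad\Lambda=\sum_{j\ge1}\Lambda_j,$$
$$\mathcal A=\{j\ge1:\beta_j^\circ\ne0\},\qquad Q=1+\sum_{j\in\mathcal A}T_j+P_0(\beta^\circ)\le R.$$
By (A.3), (Reg3) and $(|z|\wedge1)^2\le h(z)$,
$$\Lambda_j\le\tau N_j(\hat\beta_j)\quad(j\notin\mathcal A),\qquad\Lambda_j\le\sqrt{nT_jH_j}\quad(j\in\mathcal A).\tag{A.6}$$
Put $g_{j,r}=\sum_{i:X_{ij}=r}\{\varphi'(\eta_{\hat\beta,i})-y_i\}$ and $\Gamma=\langle\nabla\ell(\hat\beta),\Delta\rangle=\sum_{j=0}^J\langle g_j,\bar\Delta_j\rangle$. By convexity,
$$\ell(\beta^\circ+\tau\Delta)-\ell(\beta^\circ)\le\tau\Gamma.\tag{A.7}$$

**Step 1: Splitting the active blocks.** For $j\in\mathcal A$, let $f_j$ be $\hat\beta_j-\mu_j$ clipped to $[-B,B]$. Write
$$\bar\Delta_j=e_j+b_j,\qquad e_j=\hat\beta_j-\mu_j-f_j,\qquad b_j=f_j-\beta_j^\circ.$$
Then $U(e_j)\subseteq U(\hat\beta_j)$ and $U(b_j)\subseteq U(\hat\beta_j)\cup U(\beta_j^\circ)$. Clipping shrinks all differences, so (Reg3) gives
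$$N_j(\hat\beta_j-e_j)=N_j(f_j)\le N_j(\hat\beta_j).$$
Entrywise, $|b_j|\le\min\{|\bar\Delta_j|,2B\}$, and hence $(\tau b_j)^2\le4B^2h(\tau\bar\Delta_j)$. Consequently,
$$N_j(\tau b_j)\le2B\sqrt{nT_jH_j},\qquad\sum_rn_{j,r}(\tau b_{j,r})^2\le8B^2nH_j.\tag{A.8}$$
Combine (A.6) and (A.8) with $(2B+1)\sqrt{nT_jH_j}\le anH_j/2+CT_j$. This gives
$$\sum_{j\in\mathcal A}N_j(\tau b_j)-\tau\sum_{j\notin\mathcal A}N_j(\hat\beta_j)+\Lambda\le\frac a2nH+CQ.\tag{A.9}$$
For $j\in\mathcal A$ we have $N_j(\beta_j^\circ)-N_j(\hat\beta_j)\le N_j(\beta_j^\circ)-N_j(f_j)\le N_j(b_j)$. Therefore also
$$\tau\sum_{j\ge1}\{N_j(\beta_j^\circ)-N_j(\hat\beta_j)\}+\Lambda\le\frac a2nH+CQ.\tag{A.10}$$

**Step 2: The gradient.** For $v\in\mathbb R^{p_j+1}$ and $\theta\in(0,1]$, apply (3.2) to the $j$-update with linear predictor $\eta_{\hat\beta}-\theta v(X_j)$. By (A.1) and the convexity of $N_j$,
$$\langle g_j,v\rangle\le N_j(\hat\beta_j-v)-N_j(\hat\beta_j)+\frac\theta8\sum_rn_{j,r}v_r^2+\frac{2W_j(U(v)\setminus U(\hat\beta_j))+\varepsilon_j(\hat\beta)}\theta.\tag{A.11}$$
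Let $m_j=1+\|\hat\beta_j\|_\infty$. If $U(v)\subseteq U(\hat\beta_j)$ and $\|v\|_\infty\le2Bm_j$, the choice $\theta=1/(nJm_j^2)$ makes the last two terms at most $C/J$. We use this three times.

- Constant $v=\pm1$ gives $|g_0|\le C$. Since $h(\tau\bar\Delta_0)\le1$, we get $\tau g_0\bar\Delta_0\le C$.
- For $j\notin\mathcal A$, the choice $v=\bar\Delta_j$ gives $\langle g_j,\bar\Delta_j\rangle\le-N_j(\hat\beta_j)+C/J$.
- For $j\in\mathcal A$, the choice $v=e_j$ gives $\langle g_j,e_j\rangle\le C/J$.

For $j\in\mathcal A$ we also take $v=b_j$ and $\theta=a\tau/(2B^2)$ in (A.11). By (A.8),
$$\tau\langle g_j,b_j\rangle\le N_j(\tau b_j)+\frac a2nH_j+C\{W_j(U(\beta_j^\circ))+1/J\}.$$
Summing these bounds and using (A.9) yields
$$\tau\Gamma+\Lambda\le anH+CQ.\tag{A.12}$$

**Step 3: The fusion penalty.** Suppose in this step that $\tau=1$. Apply (3.1) to the $j$-update with linear predictor $\eta_{\hat\beta}-\bar\Delta_j(X_j)$, whose $j$-th block is $\beta_j^\circ$. By (A.1),
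$$W_j(U(\hat\beta_j))\le-\langle g_j,\bar\Delta_j\rangle+2nH_j+N_j(\beta_j^\circ)-N_j(\hat\beta_j)+2W_j(U(\beta_j^\circ))+1/J.$$
Sum over $j\ge1$, and use (A.10) and $g_0\bar\Delta_0\le C$. This gives
$$P_0(\hat\beta)\le-\Gamma-\Lambda+C(nH+Q).\tag{A.13}$$

**Step 4: Conclusion.** Let $\mathcal E_\tau=\mathcal E(\beta^\circ+\tau\Delta)$. By (Reg3), $\sum_ju_jk_j(\Delta_j)\le P_0(\hat\beta)+P_0(\beta^\circ)$. The definition of $Z$ and (A.7) thus give
$$0\le n\mathcal E_\tau\le\tau\Gamma+\Lambda+anH+\gamma P_0(\hat\beta)+CR.\tag{A.14}$$
Insert (A.12). By (A.4), $2aH\le\{\mathcal E_\tau+\mathcal E(\beta^\circ)\}/2$, so the term $2anH$ can be absorbed. Using (A.4) once more to bound $H$, we find
$$n(\mathcal E_\tau+H)\le C_1\{R+\gamma P_0(\hat\beta)\}.\tag{A.15}$$
If $\tau=1$, adding (A.13) and (A.14) and using $\gamma\le1/2$ gives
$$P_0(\hat\beta)\le C_2(nH+R).\tag{A.16}$$
The constants $C_1,C_2\ge1$ do not depend on $\gamma$. Choose $\gamma=\delta^2/(4C_1C_2)$ and $c\le1/(4C_1)$.

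Since $G\ge0$, we have $P_0(\hat\beta)\le M(\hat\beta)\le n$. Then (A.15) gives $H\le\delta^2/2$, which forces $\tau=1$ by continuity. Substituting (A.16) into (A.15) yields $n\mathcal E(\hat\beta)+nH\le CR$, and then $P_0(\hat\beta)\le CR$. For $c$ small enough, $\mathcal E(\hat\beta)<\kappa\delta^2$, so (Reg1) gives $D(\hat\beta-\beta^*)\le\mathcal E(\hat\beta)/\kappa$. This proves (3.3).

Finally, let $\hat\beta$ minimize $M$ over $\mathcal B$, and put $\Gamma=\ell(\hat\beta)-\ell(\beta^\circ)$ instead. Then (A.7) and Step 1 remain valid. The inequality $M(\hat\beta)\le M(\beta^\circ)$ and (A.10) give (A.12) and (A.13) directly, and $M(\hat\beta)\le M(0)$. Step 4 is unchanged and uses (Reg1) only at points of $\mathcal B$. ∎

### A.3 Proof of Proposition 3.4

**(a)** The hypothesis says that $\mathbb E\{\varphi''(\eta^*)\eta_\Delta^2\}\ge\kappa_0\|\Delta\|_2^2$. Taking $\eta_\Delta=1$ gives $\mathbb E\varphi''(\eta^*)\ge\kappa_0$. Taking $\eta_\Delta=1\{X_j=r\}$ gives $\pi_{j,r}\ge4\kappa_0$. Taking $\Delta=\beta^*$ and using $z^2\varphi''(z)\le1$ gives $\|\beta^*\|_2^2\le1/\kappa_0$.

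If $\|\Delta\|_2^2\le1/(J+1)$, then $|\eta_\Delta|\le1$. By (A.2) and monotonicity along rays, for all $\Delta$,
$$\mathcal E(\beta^*+\Delta)\ge(\kappa_0/4)\min\{\|\Delta\|_2^2,1/(J+1)\}.\tag{A.17}$$
It remains to note that $D(\Delta)\le\|\Delta\|_2^2$.

**(b)** Markov's inequality gives $\mathbb E\varphi''(\eta^*)\ge\varphi''(2B)/2$. By monotonicity along rays, it suffices to treat $\Delta$ with $D(\Delta)\le1$.

Obtain $X'$ from $X$ by independently redrawing the coordinates in $S$ from their marginal laws. Then $X'$ has the same law as $X$. Put $\xi_j=\Delta_j(X_j)-\Delta_j(X_j')$, so that $\mathbb Eh(\xi_j)\le4d_j(\Delta_j)$. Let $\mathcal F$ be generated by $S$, by $(X_j)_{j\notin S}$ and by the unordered pairs $\{X_j,X_j'\}$, $j\in S$. Given $\mathcal F$, the $|\xi_j|$ are fixed and their signs are independent and symmetric. Define the $\mathcal F$-measurable events
$$F_j=\Big\{j\in S,\ \ \mathbb E\big(|\eta^*-\beta^*_{j,X_j}|\,\big|\,\mathcal F\big)\le8B/\rho,\ \ \sum_{l\ne j}h(\xi_l)\le16/\rho\Big\},\qquad F=\bigcup_jF_j.$$
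By Markov's inequality, $\mathbb P(F_j)\ge\rho-\rho/4-\rho/4$. The event $F_j$ is determined by $S$, the coordinates outside $S$ and the pairs other than the $j$-th. Given $F_j$, the variables $X_j$ and $X_j'$ are therefore independent with their marginal law. Hence
$$\mathbb E\{h(\xi_j)1_{F_j}\}\ge(\rho/2)\,d_j(\Delta_j).$$

On $F$ we have $\sum_lh(\xi_l)\le(1+16/\rho)h(\|\xi\|_2)$. Indeed, if $\|\xi\|_2\le1$, the sum equals $h(\|\xi\|_2)$. Otherwise $h(\|\xi\|_2)\ge\max\{1,h(\xi_j)\}$ for every $j$, and the claim follows from the definition of $F_j$. Therefore
$$\mathbb E\{h(\|\xi\|_2)1_F\}\ge\frac{\rho}{2(1+16/\rho)}D(\Delta).\tag{A.18}$$

The Paley–Zygmund inequality gives $\mathbb P(|\sum_j\xi_j|\ge\|\xi\|_2/2\mid\mathcal F)\ge3/16$. On $F$, both $|\eta^*(X)|$ and $|\eta^*(X')|$ have conditional mean at most $9B/\rho$. Each thus exceeds $B'=288B/\rho$ with conditional probability at most $1/32$. So on $F$, with conditional probability at least $1/8$,
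$$\varphi''(\eta^*(X))h(\eta_\Delta(X))+\varphi''(\eta^*(X'))h(\eta_\Delta(X'))\ge\tfrac12\varphi''(B')h\Big(\sum_j\xi_j\Big)\ge\tfrac18\varphi''(B')h(\|\xi\|_2).$$
Taking expectations and using (A.2) and (A.18) proves the claim.

**(c)** We have $\mathbb E\varphi''(\eta^*)\ge\varphi''(B)$. For $\beta=\beta^*+\Delta\in\mathcal B$, Taylor's theorem gives $\mathcal E(\beta)\ge\varphi''(B)\mathbb E\eta_\Delta^2/2\ge\varphi''(B)\kappa_0D(\Delta)/2$. ∎

### A.4 Proof of Corollary 3.5

In both cases the level probabilities are bounded away from zero. Hence the $p_j$ are bounded and (Reg2) holds for large $n$. Apply Theorem 3.3 with $\beta^\circ=\beta^*$ and $t_j=u_j=0$, so that $V\le4p$. Since
$$\operatorname{Var}_j(v)\ge\pi_{\min}^2\sum_r(v_r-v_0)^2,\tag{A.19}$$
we may take $T_j=(a_n^1)^2/(n\pi_{\min}^2)=O_p(1)$. Also $P_0(\beta^*)\le a_n^0\sum_jp_j^2=O_p(p)$. Thus $R=O_p(p)$ for each fixed $x$.

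In case (i), $\delta^2=1/(J+1)$ and $J\le p$. In case (ii), $\delta=1$. In both cases $R\le c\delta^2n$ with probability tending to one. As $x$ is arbitrary, $\mathcal E(\hat\beta)+D(\hat\beta-\beta^*)=O_p(p/n)$.

Part (i) now follows from (A.17), because $p/n=o(1/J)$. In part (ii), $D(\hat\beta-\beta^*)\le\pi_{\min}$ with probability tending to one. Then each $d_j$ equals the variance, and (A.19) applies. ∎

### A.5 Proof of Theorem 3.7

**(i)** By Proposition 3.4(b), Theorem 3.3 applies with $\delta=1$, $\beta^\circ=\beta^*$ and $T_j=4t_j$. Let $c$ be its constant and $A\ge1/c$. Then
$$2p_je^{-cu_j}-ct_j\le-\log(eJ/s).$$
Since $\varphi(z)\le e^z$, we get $V\le1+s$. Moreover, $\sum_{j\in\mathcal A}T_j+P_0(\beta^*)\le5AR^*$. So $R\le5AR^*+2xs$, and the claim follows.

**(ii)** For integers $N\ge1$ and $q\ge2$, the set $\{1,\dots,q\}^N$ contains a code with at least $q^{N/4}$ words and minimal Hamming distance at least $N/8$. This is the Gilbert–Varshamov argument, since a ball of radius $N/8$ contains at most $2^{0.55N}q^{N/8}\le q^{3N/4}$ words.

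Let $m=\lfloor k/(2s)\rfloor$, so that $k/(4s)\le m\le L/2$. Consider linear predictors
$$\eta_\beta=\alpha\sum_{j\in\mathcal A}\big(1\{X_j\in I_j\}-m/L\big),\qquad|\mathcal A|=s,\quad|I_j|=m.$$
They satisfy $\sum_jk_j(\beta_j)\le k$ and $\mathbb E\eta_\beta^2\le\epsilon^2$, where $\epsilon^2=\alpha^2sm/L$. We index two families by codes as above.

1. Fix $\mathcal A$. In each active factor take $m$ disjoint sets of $q=\lfloor L/m\rfloor$ levels, and let $I_j$ contain one level from each. Here $N=sm$.
2. If $J\ge2s$, fix the sets $I_j$. Take $s$ disjoint sets of $q=\lfloor J/s\rfloor$ factors, and let $\mathcal A$ contain one factor from each. Here $N=s$.

In both families $N\log q\le R^*$. In at least one, $N\log q$ exceeds a universal multiple of $R^*$; if $J<2s$, this is the first, since then $s\log(eJ/s)\le k$. Take that family, and set
$$\epsilon^2=\tfrac1{32}\min\{N\log q/n,\,1\}.$$
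By (Reg2), $R^*\le2k\log(eJL)\le2nk/L$. Hence $\alpha^2\le4\epsilon^2L/k\le1/4$, and the family lies in $\Theta(s,k)$.

For two members $\beta\ne\beta'$, the mean-centred differences $\beta_j-\beta_j'$ lie in $[-1,1]$. So $d_j$ equals the variance, and the code distance gives $D(\beta-\beta')\ge\epsilon^2/8$.

Let $\mathcal N\ge2$ be the size of the family. By (A.1), the Kullback–Leibler divergence of each sample law from the one with $\beta=0$ is at most $n\epsilon^2/8\le(\log\mathcal N)/64$. Every test among the members therefore has maximal error probability at least $1/4$. This follows from Fano's inequality if $\mathcal N\ge3$, and from Pinsker's inequality if $\mathcal N=2$.

Since $D(\beta-\beta')\le2D(\tilde\beta-\beta)+2D(\tilde\beta-\beta')$, some member $\beta^*$ satisfies $D(\tilde\beta-\beta^*)\ge\epsilon^2/32$ with probability at least $1/4$. Proposition 3.4(b), with $\rho=B=1$, transfers the bound to $\mathcal E$. ∎

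### A.6 Proof of Theorem 5.1

Keep $m$ fixed and let $n\to\infty$. Use the coordinates
$$\xi_0=\tfrac12\sqrt n\,\mathbb E\eta_\beta,\qquad\xi_{j,r}=\tfrac12\sqrt{n/L}\,\Big(\beta_{j,r}-L^{-1}\sum_{r'}\beta_{j,r'}\Big).$$
Each $\xi_j$, $j\ge1$, sums to zero, and $\|\xi\|_2^2=n\mathbb E\eta_\beta^2/4$. Let $I=\{1,3,\dots,2m-1\}$. Take $\eta^*$ to be the positive multiple of $1\{X_1\in I\}-m/L$ for which $\|\xi^*\|_2^2=L$. For either type of factor, $m\le k_1(\beta_1^*)\le2m$, so $\beta^*\in\Theta(1,2m)$ for large $n$.

Let $z=\xi^*-\nabla_\xi\ell(\beta^*)$. By the central limit theorem, $z-\xi^*$ converges in law to a standard normal vector on the coordinate space. The Hessian of $\ell$ in $\xi$ converges to the identity, uniformly on bounded sets. Hence, uniformly on such sets,
$$n\mathcal E=\tfrac12\|\xi-\xi^*\|_2^2+o(1),\qquad\ell=\text{const}+\tfrac12\|\xi-z\|_2^2+o_p(1),\qquad\nabla_\xi\ell=\xi-z+o_p(1).$$
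These remainders do not involve $(t,u)$. Put $g=z_1-\xi_1^*$ and consider the event
$$L/2<\|g\|_2^2<2L,\qquad|\langle g,\xi_1^*\rangle|<L/4,\qquad\#\{j\ge2:z_{j,0}^2>36m\}>L.\tag{A.20}$$
In the limit, the $z_{j,0}$, $j\ge2$, are independent $N(0,1-1/L)$ variables. For large $m$, each satisfies $z_{j,0}^2>36m$ with probability at least $e^{-25m}$. By Chebyshev's inequality, the limiting probability of (A.20) thus tends to one as $m\to\infty$. On (A.20), $\|z_1\|_2^2\le7L/2$.

Work on (A.20), and suppose that a minimizer has $n\mathcal E(\hat\beta)<L/100$. By convexity of $\mathcal E$, for large $n$,
$$\|\hat\xi-\xi^*\|_2^2\le L/49.\tag{A.21}$$
We derive a contradiction in each case, outside an event of vanishing probability.

**Case $u=0$.** By (A.21), $\|\hat\xi_1\|_2\ge\sqrt L/2$. Stationarity in block 1 reads $\hat\xi_1-z_1+\nu Q_n\hat\xi_1=o_p(1)$, where $\nu\ge0$ and the matrix $Q_n$ of the normalized empirical variance tends to the identity in probability. It follows that $\nu$ is bounded, and so $(1+\nu)\hat\xi_1=z_1+o_p(1)$. But the squared distance from $\xi_1^*$ to the line spanned by $z_1$ is
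$$\frac{L\|g\|_2^2-\langle g,\xi_1^*\rangle^2}{\|z_1\|_2^2}\ge\frac L8.$$
This contradicts (A.21).

**Case $t=0$.** The two values of $\xi_1^*$ differ by at least $\sqrt{L/m}$. By (A.21), thresholding $\hat\xi_1$ at their midpoint recovers $I$ up to at most $m/8$ levels. Hence $k_1(\hat\beta_1)\ge m/2$. Comparing with the point in which $\hat\xi_1$ is set to zero gives
$$um/2\le\tfrac12\|z_1\|_2^2+o_p(1)\le2L,$$
so $u\le4m$.

For $j\ge2$ put $y=z_{j,0}-\hat\xi_{j,0}$, and add $y(1\{r=0\}-1/L)_r$ to $\hat\xi_j$. This lowers $\ell$ by at least $y^2/2-o_p(1)$ and raises the penalty by at most $2u\le8m$. Hence $y^2\le17m$. By (A.20), $|\hat\xi_{j,0}|\ge1$ for more than $L$ inactive factors, which contradicts (A.21). ∎

## B. Details on the Block Step and Proof of Theorem 4.2

Write $\alpha_j=\sqrt{2nt_j}$ and $q_r=n_{j,r}/n\ge1/n$. Then $N_j(v)=\alpha_j\min_\mu\|v-\mu\|_q$, where $\|v\|_q^2=\sum_rq_rv_r^2$. In particular, $\|\beta_j\|_\infty\le N_j(\beta_j)$. Since both responses occur, $\ell(\beta)\ge|\beta_0|-\sum_{j\ge1}\|\beta_j\|_\infty$. Consequently,
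$$|\beta_0|\le G(\beta),\qquad\sum_{j\ge1}\|\beta_j\|_\infty\le G(\beta).\tag{B.1}$$

**Step 1: Discretization.** Fix an iterate $\beta$ and a factor $j$, and write $\varepsilon=\varepsilon_j(\beta)$. We have $G(\beta)+2\widetilde W(U(\beta_j))\le2M(\beta)\le2n$. It therefore suffices to establish (4.1) for $\beta'$ with $G(\beta')\le2n$. Parametrize $j$-updates by $v_r=\beta_0'+\beta_{j,r}'$. By (B.1), the relevant competitors have $\|v\|_\infty\le4n$.

For $\mu\in\mathbb R$ and $z>0$, let $G_{\mu,z}(v)$ be $G$ with $N_j(v)$ replaced by
$$\alpha_j\{\|v-\mu\|_q^2/(2z)+z/2\}.$$
Then $G_{\mu,z}\ge G$, and $G_{\mu,z}$ is a sum of functions of the single entries $v_r$.

Let $\nu=\varepsilon/\{4(n+2\alpha_j)\}$ and $\mathcal G=\nu\mathbb Z\cap[-10n,10n]$. Given a competitor $v'$, round its entries and its $q$-mean to the nearest grid points, obtaining $v^\circ$ and $\mu$. Choose $z\in\mathcal G$ with $\|v^\circ-\mu\|_q<z\le\|v^\circ-\mu\|_q+\nu$. Then
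$$U(v^\circ)\subseteq U(v'),\qquad G_{\mu,z}(v^\circ)\le G(v')+(n+2\alpha_j)\nu=G(v')+\varepsilon/4.\tag{B.2}$$

**Step 2: Expansion moves.** For each $\mu,z\in\mathcal G$ with $z>0$, consider $\Phi(v)=G_{\mu,z}(v)+\widetilde W(U(v))$ on $\mathcal G^{p_j+1}$. An *expansion* assigns one common grid value to an arbitrary subset of the entries. For a separable function plus a nonnegatively weighted count of unequal pairs, the best expansion with a given value is found by one minimum cut (Boykov et al. (2001)).

Start at $v\equiv\mu$, and make expansions as long as one lowers $\Phi$ by more than $\varepsilon/\{4(p_j+1)\}$. The function $\Phi$ is nonnegative. Its initial value, $|\mathcal G|$ and $1/\varepsilon$ are polynomially bounded. Hence this takes polynomial time.

Let $v$ be the final vector and $v^\circ$ any grid vector. The following comparison is the argument of Boykov et al. (2001). For each level set $I$ of $v^\circ$, replacing $v$ by $v^\circ$ on $I$ is an expansion, and so lowers $\Phi$ by at most $\varepsilon/\{4(p_j+1)\}$. It affects only pairs meeting $I$, and afterwards such a pair can be unfused only if exactly one of its levels lies in $I$. Sum over the at most $p_j+1$ sets $I$. Each pair of $U(v)$ meets at least one of them, and each pair of $U(v^\circ)$ meets exactly two. Thus
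$$\Phi(v)\le G_{\mu,z}(v^\circ)+2\widetilde W(U(v^\circ))+\varepsilon/4.$$
By (B.2) and $G\le G_{\mu,z}$, the best of the final vectors over all $(\mu,z)$ satisfies (4.1).

**Step 3: The outer loop.** All iterates have $0\le M\le n\log2$. By (B.1), each accepted update lowers $M$ by at least $\{2nJ^2(1+n)^2\}^{-1}$. The number of cycles is therefore polynomial.

At termination, $M(\beta)\le M(\beta^+)+\varepsilon/2$ for each $j$ and both choices of $\widetilde W$. For $\widetilde W=W_j$, combining this with (4.1) gives (3.1). For the other choice,
$$W_j(U(\beta_j^+))\le W_j(U(\beta_j))+\widetilde W(U(\beta_j^+)),$$
so $G(\beta)\le G(\beta^+)+\widetilde W(U(\beta_j^+))+\varepsilon/2$. Now (4.1) gives (3.2), and the output is stable. ∎
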